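# How Sharp Is the Swiss Army Knife? A Square-Root Law for Untuned qLRU-Δ with Large Caches

Claude

*Autonomous unpublished manuscript*

**Abstract.** The policy qLRU-Δ coordinates the caches of $B$ overlapping cells. It is known to be asymptotically optimal in an approximate model, if each cache uses an insertion probability matched to the demand. We determine what the exact policy guarantees without this tuning. We consider equal caches of size $C\to\infty$, finitely many content classes, monotone submodular gains and a common insertion probability $q\to0$. Under a mild regularity condition, the worst-case ratio of the optimal gain to the stationary gain lies between $1+\frac12\sqrt{B+2}$ and $\frac32+\frac12\sqrt{B+1}$. The lower bound persists when cache $b$ uses $q^{\gamma_b}$, for any exponents chosen before the demand. We also give a two-cell network with large caches in which every choice of insertion probabilities at most $1/C$ loses almost half of the optimal hit rate.

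## I. Introduction

Caches at base stations (BSs) relieve the backhaul of a cellular network. When cells overlap, the value of a copy depends on what the neighbouring BSs store, and the best static allocation is NP-hard to compute [1]. Neglia, Leonardi, Ricardo and Spyropoulos [2] proposed qLRU-Δ to coordinate such caches without knowing the demand. Each BS keeps an LRU list, admits new contents rarely, and refreshes a copy with probability proportional to its marginal gain.

Their optimality theorem has two qualifications. First, it concerns a model built on the characteristic time approximation (CTA) and the exponentialization approximation (EA). Second, BS $b$ must use the insertion probability $q^{\gamma_b}$, and the proof [2, App. B] identifies the exponents $\gamma_b$ with optimal Lagrange multipliers of the capacity constraints. These multipliers depend on the demand. An operator who does not know the demand will naturally use one value of $q$ everywhere, as the experiments in [2] do.

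This paper asks what fraction of the optimum that operator is guaranteed. For submodular gains and large caches, the answer is about $2/\sqrt B$. We prove this for the actual LRU lists, with hard capacity constraints and neither approximation.

### A. Related work

With known demand and submodular gains, greedy placement achieves half of the optimum [1]. So does any allocation that no single replacement improves [3]. Adaptive schemes based on subgradient ascent [4] or Gibbs sampling [5] have stronger guarantees, but they need demand statistics for contents outside the cache.

Leonardi and Neglia [6] introduced EA and qLRU-Lazy, the hit-rate precursor of qLRU-Δ. Under CTA and EA they proved local optimality in general, and global optimality in a symmetric topology. Reference [2] obtained global optimality for general gains, and [7] developed the case of delay under joint transmissions. Rigorous justifications of CTA such as [8], [9] concern one LRU cache. We know of no earlier approximation guarantee for the exact dynamics of interacting qLRU-Δ caches.

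Goemans, Mirrokni and Vetta [10] showed that cycling dynamics in submodular games can be much worse than every equilibrium. Our lower bound has a similar flavour. Our upper bound uses the exchange inequality of [3] and the fluid-limit method of queueing theory [11].

### B. Paper contribution

Define

$$
\underline\rho_B=1+\tfrac12\sqrt{B+2},\qquad \overline\rho_B=\tfrac32+\tfrac12\sqrt{B+1}.
$$

These numbers differ by less than $1/2$ for every $B$. Sects. II and III describe the model and the policy.

Sect. IV proves that, for submodular gains, large caches and a small common $q$, the policy earns a fraction $1/\overline\rho_B$ of the optimum. It approaches this level in time $O(1/q)$ from any initial state. For regular instances, $C$ and $1/q$ may grow at arbitrary relative speeds.

Sect. V gives a hit-rate instance in which the fraction is at most about $1/\underline\rho_B$. Exponents fixed in advance do not avoid this loss. The same construction shows that the optimality theorem of [2] does not carry over to the exact policy when $q\to0$ at a fixed large cache size, whatever the exponents.

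## II. Network model

There are $B\ge2$ BSs, each storing exactly $C$ contents. There are finitely many users, and user $u$ is covered by a set $I_u$ of BSs. The catalogue has finitely many classes. Class $k$ contains $\lfloor m_kC\rfloor$ contents, where $m_k>0$ and $\sum_km_k>1$. User $u$ requests each content of class $k$ according to an independent Poisson process of rate $\lambda_{k,u}$.

The *state* of a content is the set $S$ of BSs storing it. A request yields a gain $g_k(S,u)$, which depends only on $S\cap I_u$, is nondecreasing in $S$, and vanishes at $\emptyset$. Put

$$
G_k(S)=\sum_u\lambda_{k,u}\,g_k(S,u),
$$

$$
p_k^b(S,u)=g_k(S\cup b,u)-g_k(S\setminus b,u),\qquad
\Delta_k^b(S)=\sum_u\lambda_{k,u}\,p_k^b(S,u).
$$

The unit of gain is chosen so that $p_k^b\le1$. For the *hit rate*, $g_k(S,u)=\mathbb 1(S\cap I_u\neq\emptyset)$.

An *instance* consists of all these data except $C$. Constants in $O(\cdot)$ may depend on the instance. An instance is *submodular* if every $\Delta_k^b(S)$ is nonincreasing in $S$, as it is for the hit rate.

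**Definition II.1.** An instance is *regular* if, whenever $G_k(\{b\})>0$, some user $u$ with $\lambda_{k,u}>0$ satisfies $p_k^b(S,u)>0$ and $p_k^{b'}(S,u)<1$ for all $S$ and all $b'\ne b$.

For the hit rate, this says that a class requested in a cell is also requested, however rarely, by a user covered by that cell alone.

The benchmark is the relaxation used in [2]:

$$
G^*=\max\Big\{\sum_{k,S}\alpha_{k,S}G_k(S):\ \alpha\ge0,\ \ \sum_S\alpha_{k,S}=m_k\ \ \forall k,\ \ \sum_{k,\,S\ni b}\alpha_{k,S}=1\ \ \forall b\Big\}. \tag{1}
$$

No allocation earns more than $CG^*$. Rounding $C\alpha$ down and filling the free positions gives an allocation that earns $CG^*-O(1)$.

## III. qLRU-Δ

Each cache is an ordered list. Suppose that user $u$ requests a class-$k$ content in state $S$. The BSs act independently:

- A BS $b\in S$ *refreshes* its copy, moving it to the front, with probability $p_k^b(S,u)$.
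- A BS $b\notin S$ inserts the content at the front, evicting its last copy, with probability $q_b\,p_k^b(S,u)$.

Here $q_b\in(0,1]$. This is the policy of [2], with its two normalizing constants absorbed into the unit of gain and into $q_b$.

The lists form a finite Markov chain. Let $Y_{k,S}(t)$ be the number of class-$k$ contents in state $S$, and let

$$
G_C(t)=\frac1C\sum_{k,S}Y_{k,S}(t)\,G_k(S).
$$

We write $\bar G_C$ for the mean of $G_C$ under an arbitrary stationary law.

The proofs use the following construction. For every $b$, each request carries an independent uniform variable $U_b$ and an independent coin with success probability $q_b$. The request is a *$b$-trigger* if $b\in I_u$ and that coin succeeds. A refresh at $b$ requires $U_b<p_k^b(S,u)$, and an insertion requires a $b$-trigger as well.

For a fixed content $f$ of class $k$ and a fixed $S$, the requests with $U_b<p_k^b(S,u)$ form a Poisson process $R_f^b(S)$ of rate $\Delta_k^b(S)$. The $b$-triggers form a Poisson process of rate at most $\kappa_bCq_b$, where

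$$
\kappa_b=\sum_km_k\sum_{u:\,b\in I_u}\lambda_{k,u}.
$$

States change only at triggers, and one request changes the states of at most $B+1$ contents.

## IV. Worst-case guarantee of qLRU-Δ

The goal of this section is the following result.

**Proposition IV.1 [loose statement].** *In a regular submodular instance, large qLRU-Δ caches with a small common $q$ asymptotically earn at least a fraction $1/\overline\rho_B$ of the optimum.*

Here is the intuition. At any time, cache $b$ has a price $\theta_b$: the lowest marginal gain shared by a positive fraction of its copies. It almost never evicts a copy worth more than its price. It does keep inserting copies worth less, and soon discards them. Such a short visit can be harmful, because it makes a copy at a neighbouring cache look useless. If the neighbour evicts first, both copies are lost.

These losses compete with the gains from useful insertions. An insertion worth $\Delta$ occurs at a rate proportional to $\Delta$, so the gain recovers at a rate that is quadratic in the missing value. This balance produces the square root.

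### A. Idle copies

In this subsection the $q_b$ may differ. Let $C\to\infty$ and $\max_bq_b\to0$, and put

$$
N_b=\min(C,1/q_b),\qquad N=\min_bN_b,\qquad L=\log N .
$$

Then $q_b\le1/N$ and $q_bN_b=\min(1,Cq_b)$.

Fix an integer window length $w=O(L)$. For an integer $i\ge w$, *slot $i$* is the interval $(i,i+1]$, and we write $s=i-w$. During slot $i$, a copy is *idle* if it has been present and unrefreshed since time $s$. If a cache holds an idle copy, then its last copy is idle.

A family of evictions at $b$ is *negligible* if its expected size in slot $i$ is $o(Cq_b)$, uniformly in $i$ and in the initial state. For predictable events $E_t$, the compensation formula for the $b$-triggers gives

$$
\mathbb E\,\#\{\text{evictions at $b$ at times } t\in(i,i+1]\text{ at which }E_t\text{ holds}\}\le\kappa_bCq_b\int_i^{i+1}\mathbb P(E_t)\,dt. \tag{2}
$$

The next two lemmas take the place of CTA.

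**Lemma IV.2.** *Let $\mathcal A$ be a set of contents, determined by time $s$, which at that time are stored at $b$ with marginal gain $\Delta^b\le d$. Let $\ell$ satisfy $\ell e^{-dw}=\Omega\big((C/N)N^c\big)$ for a constant $c>0$. Then the evictions of non-idle copies at $b$ on the event $|\mathcal A|\ge\ell$ are negligible.*

*Proof.* Condition on the history up to time $s$, with $|\mathcal A|\ge\ell$. Call $f\in\mathcal A$ *quiet* if $R_f^b(S_f)$ has no point in $(s,i+1]$, where $S_f$ is the state of $f$ at time $s$. Contents are quiet independently, each with probability at least $e^{-d(w+1)}$. Put $\mu=\ell e^{-d(w+1)}$, which tends to infinity. With probability $1-o(1)$, at least $\mu/2$ contents are quiet.

The expected number of contents that change state during $(s,i+1]$ is $O(CL/N)=o(\mu)$. Hence, with probability $1-o(1)$, some quiet content keeps its state. Its copy at $b$ is then idle throughout the slot. Apply (2) to the event that $|\mathcal A|\ge\ell$ and $b$ has no idle copy just before $t$. ∎

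**Lemma IV.3.** *Let $\mathcal D$ be a set of copies present at $b$ at time $i$, determined by that time. If $\mathbb E|\mathcal D|=o(C/N_b)$, then the evictions of these copies are negligible.*

*Proof.* There are at most $|\mathcal D|$ such evictions, and none unless the slot contains a $b$-trigger. That event is independent of $\mathcal D$ and has probability at most $\min(1,\kappa_bCq_b)=O(q_bN_b)$. ∎

### B. Which copies are evicted

For the rest of Sect. IV we make the following assumption.

**(H)** The instance is submodular, $q_b=q$ for all $b$, $C\to\infty$ and $q\to0$. Moreover, either the instance is regular or $qC\log C\to0$.

**Lemma IV.4.** *Assume (H). Let $b\in S\cap S'$ and $\Delta_{k'}^b(S')<\Delta_k^b(S)$, and fix $\xi,T>0$. Consider the evictions at $b$ of class-$k$ contents in state $S$ that occur at times $t\le T/q$ with $Y_{k',S'}(t-)\ge\xi C$. Their expected number is $o(C)$, uniformly in the initial state.*

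The proof is in Appendix A. The difficulty is that a copy may be old because it had little value until a neighbour evicted the same content. EA assumes this memory away, and here it has to be bounded.

### C. Fluid limit

Let $y^C_{k,S}(\tau)=Y_{k,S}(\tau/q)/C$. Let $Cn^{+,C}_{k,S,b}(\tau)$ and $Cn^{-,C}_{k,S,b}(\tau)$ count the insertions and the evictions at $b$, up to time $\tau/q$, of class-$k$ contents whose state just before the event was $S$.

**Lemma IV.5.** *Assume (H), with arbitrary initial laws. Every subsequence has a further subsequence along which $(y^C,n^{+,C},n^{-,C})$ converges in law, uniformly on compact intervals, to Lipschitz paths $(y,n^+,n^-)$. Almost surely, the following hold for almost every $\tau$.*

1. *$\sum_Sy_{k,S}=m_k$ for all $k$, and $\sum_{k,S\ni b}y_{k,S}=1$ for all $b$.*
2. *For every array $\psi_k(S)$,*

$$
\sum_{k,S}\psi_k(S)\,\dot y_{k,S}=\sum_{k,S,\,b\notin S}\dot n^+_{k,S,b}\big[\psi_k(S\cup b)-\psi_k(S)\big]+\sum_{k,S,\,b\in S}\dot n^-_{k,S,b}\big[\psi_k(S\setminus b)-\psi_k(S)\big].
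$$

3. *$\dot n^+_{k,S,b}=\Delta_k^b(S)\,y_{k,S}$.*
4. *$\dot n^-_{k,S,b}>0$ only if $\Delta_k^b(S)\le\theta_b$, where*

$$
\theta_b=\theta_b(\tau)=\min\{\Delta_{k'}^b(S'):\ b\in S',\ y_{k',S'}(\tau)>0\}.
$$

*Proof.* All increments are bounded by $O(1/C)$ times those of the trigger count, which is a Poisson process of rate $O(C)$ in the time $\tau$. This gives tightness and Lipschitz limits. Property 1 is immediate.

On a bounded $\tau$-interval, the expected number of requests that are triggers for two or more BSs is $O(Cq)=o(C)$. Every other request causes at most one insertion and one eviction, of different contents. This gives property 2.

The process $n^{+,C}_{k,S,b}-\Delta_k^b(S)\int y^C_{k,S}$ is a martingale with variance $O(1/C)$. This gives property 3.

Finally, take $(k,S)$ and $(k',S')$ as in Lemma IV.4. For every $\xi>0$,

$$
\mathbb E\int_0^Ty^C_{k',S'}(\tau-)\,dn^{-,C}_{k,S,b}(\tau)\le O(\xi)+o(1).
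$$

The integrators are monotone, so the integrals converge along with the paths. Hence $y_{k',S'}\,\dot n^-_{k,S,b}=0$ almost everywhere, which is property 4. ∎

The limit need not be unique, and it need not settle at a fixed point. The argument below uses only these four properties.

### D. Proof of the guarantee

We can now give the precise statement.

**Proposition IV.1.** *Assume (H). For arbitrary initial laws and every $\tau>0$,*

$$
\liminf\ \mathbb E\,G_C(\tau/q)\ \ge\ \frac{G^*}{\overline\rho_B}-\frac4\tau .
$$

*In particular, $\liminf\bar G_C\ge G^*/\overline\rho_B$.*

*Proof.* Since $G_C$ is bounded, it suffices to prove the inequality for $G(\tau)=\sum y_{k,S}(\tau)G_k(S)$ on every fluid path. Fix a time $\tau>0$ at which all coordinates are differentiable and properties 1–4 hold. Freeze the prices $\theta_b$ at this time, and define

$$
\phi_k(S)=G_k(S)-\sum_{b\in S}\theta_b,\qquad P=\sum_b\theta_b,\qquad \Phi=\sum_{k,S}y_{k,S}\,\phi_k(S),
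$$

$$
Q=\sum_{k,S}y_{k,S}\sum_{b\notin S}\big(\Delta_k^b(S)-\theta_b\big)_+^2 .
$$

By property 1, $G=P+\Phi$. If $y_{k,S}>0$, submodularity and the definition of the prices give

$$
G_k(S)\ge\sum_{b\in S}\Delta_k^b(S)\ge\sum_{b\in S}\theta_b .
$$

Thus $\phi_k(S)\ge0$ whenever $y_{k,S}>0$, and so $\Phi\ge0$.

*The drift.* Put $\psi=\max(\phi,0)$. Property 1 gives $\dot G=\sum\phi_k(S)\dot y_{k,S}$. A coordinate with $y_{k,S}=0$ is at its minimum, so its derivative is zero. Therefore $\dot G=\sum\psi_k(S)\dot y_{k,S}$, and we expand this sum by property 2.

If $\dot n^-_{k,S,b}>0$, then $\phi_k(S\setminus b)-\phi_k(S)=\theta_b-\Delta_k^b(S)\ge0$ by property 4. Hence all eviction terms are nonnegative.

For an insertion term with $y_{k,S}>0$, write $\Delta=\Delta_k^b(S)$. By property 3, the term equals

$$
y_{k,S}\,\Delta\,\max\{\Delta-\theta_b,\,-\phi_k(S)\}.
$$

This is at least $y_{k,S}(\Delta-\theta_b)^2$ if $\Delta\ge\theta_b$, and at least $-y_{k,S}\,\theta_b\,\phi_k(S)$ otherwise. Summing,

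$$
\dot G\ \ge\ Q-P\Phi. \tag{3}
$$

*Comparison with the optimum.* For any two states $S$ and $O$, monotonicity and submodularity give

$$
G_k(O)\le G_k(S)+\sum_{b\in O}\theta_b+\sum_{b\in O\setminus S}\big(\Delta_k^b(S)-\theta_b\big)_+ .
$$

Let $\alpha$ solve (1), and sum this inequality with weights $y_{k,S}\,\alpha_{k,O}/m_k$. The weighted sum of $|O|$ is $B$. Applying Cauchy–Schwarz to the last term,

$$
G^*\le G+P+\sqrt{BQ}. \tag{4}
$$

Combining (3) and (4),

$$
G^*\le 2P+\Phi+\sqrt{BP\Phi}+\sqrt{B(\dot G)_+}.
$$

The first three terms are a quadratic form in $(\sqrt P,\sqrt\Phi)$ with matrix

$$
\begin{pmatrix}2&\sqrt B/2\\ \sqrt B/2&1\end{pmatrix}.
$$

Its largest eigenvalue is $\overline\rho_B$, so these terms sum to at most $\overline\rho_BG$.

*Conclusion.* Put $D=G^*-\overline\rho_BG$, which does not involve the prices. We have shown that $\dot D\le-\overline\rho_BD^2/B$ at almost every time at which $D>0$. If $D(\tau)>0$, then $D$ is positive on $[0,\tau]$, and $1/D$ grows there at rate at least $\overline\rho_B/B$. Hence $D(\tau)\le B/(\overline\rho_B\tau)$. Since $\overline\rho_B^{\,2}\ge B/4$, the first claim follows. For the second, start from a stationary law and let $\tau\to\infty$. ∎

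## V. Case studies

We now show that the guarantee is nearly attained by the hit rate, and examine how far tuning can help.

### A. A macro cell with small cells on its boundary

Number the BSs $0,\dots,B-1$. Call BS $0$ the *hub* and the others *leaves*. User $u_b$ is covered only by BS $b$. User $v_j$ is covered by the hub and by leaf $j$. Let $M=2+\sqrt{B+2}$, let $0<\varepsilon<\delta<1$, and let $m\ge2$ be an integer. The classes and their request rates are as follows, and all other rates are zero.

| Class | Size divided by $C$ | Rate at $u_0$ | Rate at $v_j$ | Rate at $u_j$ |
|---|---|---|---|---|
| $H$ | $2$ | $M+\delta$ | $0$ | $0$ |
| $A_j$, $j=1$ | $1-\delta$ | $\delta$ | $M+\delta$ | $\varepsilon$ |
| $A_j$, $j\ge2$ | $1$ | $M-1$ | $1$ | $\varepsilon$ |
| $J_j$, $j\ge1$ | $m$ | $0$ | $0$ | $\delta$ |

This hit-rate instance is regular. A good allocation stores $H$ at the hub and $A_j$ at leaf $j$.

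The policy behaves differently. When the hub and leaf $j$ both hold an $A_j$ content, the leaf almost always evicts first. For $j=1$, the content then stays at the hub, where it displaces one of nearly equal value. For $j\ge2$, the hub discards it too. In both cases the leaf fills up with the almost worthless class $J_j$.

**Proposition V.1.** *Fix $B\ge2$, $\Gamma\ge1$ and $\zeta>0$. There are $\delta,\varepsilon,m$ with the following property. If $C\to\infty$, $\max_bq_b\to0$, and*

$$
N_0\le N_j\le N_0^\Gamma\quad(j\ge1),\qquad q_j\le q_0\quad(j\ge2), \tag{5}
$$

*then $\limsup\bar G_C\le(1/\underline\rho_B+\zeta)\,G^*$.*

The proof is in Appendix B. A common $q$ satisfies (5) with $\Gamma=1$, so the two propositions give the following.

**Corollary 1.** *Over all regular submodular instances with $B$ BSs and $G^*>0$, and all sequences with $C\to\infty$ and a common $q\to0$,*

$$
1+\tfrac12\sqrt{B+2}\ \le\ \sup\,\limsup\frac{G^*}{\bar G_C}\ \le\ \tfrac32+\tfrac12\sqrt{B+1}.
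$$

For $B\ge3$ the left side exceeds $2$. By the bound of [3], the untuned policy can therefore be worse than every locally optimal allocation.

### B. Exponents chosen before the demand

**Corollary 2.** *Consider the network with one private user for each BS and one shared user for each pair of BSs. For all positive exponents $(\gamma_b)$ and every $\zeta>0$, there is a regular hit-rate instance on this network such that, with $q_b=q^{\gamma_b}$,*

$$
\limsup\bar G_C\le(1/\underline\rho_B+\zeta)\,G^*\qquad\text{whenever }C\to\infty,\ q\to0 .
$$

*Proof.* Take a BS with the smallest exponent as the hub. Then (5) holds with $\Gamma=\max_b\gamma_b/\min_b\gamma_b$. ∎

Thus, among exponents chosen without knowledge of the demand, equal exponents have the best worst-case ratio on this network, up to an additive $1/2$.

### C. Two cells with arbitrary tuning

**Corollary 3.** *For every $\zeta>0$ there are a two-cell hit-rate instance and a size $C_0$ with the following property. For all $C\ge C_0$ and all $q_0,q_1\in(0,1/C]$, the stationary hit rate is at most $1/2+\zeta$ times that of the best static allocation.*

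*Proof.* Here $N_0=N_1=C$, and the second condition in (5) is empty. Also $\underline\rho_2=2$. Take the instance given by Proposition V.1 for $\Gamma=1$ and $\zeta/2$. A sequence of counterexamples with $C\to\infty$ would contradict that proposition. ∎

In particular, fix $C\ge C_0$ and let $q\to0$ with any positive exponents, including those prescribed in [2]. The exact policy loses almost half of the optimal hit rate, however large $C$ is. The theorem of [2] is stated under CTA and EA, so it is the approximate model that fails to describe this limit.

## VI. Discussion and conclusions

For regular submodular instances and large caches, untuned qLRU-Δ has a guarantee that needs no modelling approximation, and this guarantee decays like $2/\sqrt B$.

The proofs suggest why tuning stops working for very small $q_b$. Under CTA, lowering $q_b$ lengthens the characteristic time without limit. A real cache can only compare the ages of its $C$ copies, and the time scale in our estimates is $\log\min(C,1/q_b)$.

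Several questions remain open. Corollary 3 does not cover demand-aware tuning with $q_b\gg1/C$. Our bad instances use location-dependent popularities, so they do not conflict with the good performance measured in [2] under one common popularity law. For large $B$ they also use a cell that overlaps many others. A constant guarantee may hold when either feature is excluded.

## Appendix A. Proof of Lemma IV.4

Write $d=\Delta_{k'}^b(S')$ and $\Delta=\Delta_k^b(S)$. Choose $a\in(d,\Delta)$ and set $w=\lceil L/a\rceil$. The interval $[0,w]$ contains $O(CqL)=o(C)$ triggers in expectation, so we ignore it. There are $O(1/q)$ later slots, so any negligible family contributes $o(C)$ in total.

**Step 1: the evicted copy is idle.** Suppose that $Y_{k',S'}(t-)\ge\xi C$ but $Y_{k',S'}(s)<\xi C/2$. Then $(s,t)$ contains $\Omega(C)$ triggers, which has probability $O(qL)=o(1)$ by Markov's inequality. These evictions are negligible by (2).

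Otherwise, apply Lemma IV.2 to the class-$k'$ contents in state $S'$, with $\ell=\xi C/2$ and $c=1-d/a$. It remains to count evictions of idle copies. Let $f$ be the evicted content and $t$ the time of the eviction.

**Step 2: the state of $f$ does not change in $(s,t)$.** Then $R_f^b(S)$ has no point in $(s,i]$. The expected number of class-$k$ contents with this property is at most

$$
m_kCe^{-\Delta w}=O(CN^{-\Delta/a})=o(C/N).
$$

These evictions are negligible by Lemma IV.3.

**Step 3: the state of $f$ changes at some time $\sigma\in(s,t)$.** If $qC\log C\to0$, then $(s,t)$ contains a trigger with probability $O(CqL)=o(1)$, and (2) finishes the proof. So assume that the instance is regular.

By submodularity, $G_k(\{b\})\ge\Delta>0$. Take the user $u$ of Definition II.1. Let $\Pi_f$ consist of the requests for $f$ by $u$ that are not triggers and satisfy

$$
U_b<\min_{V}p_k^b(V,u),\qquad U_{b'}\ge\max_{V}p_k^{b'}(V,u)\quad(b'\ne b),
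$$

where $V$ ranges over all states. This is a Poisson process whose rate $r$ is bounded away from zero. Whenever $b$ stores $f$, a point of $\Pi_f$ refreshes that copy and does nothing else.

The evicted copy is idle and $t-s>w$. Hence the state change $(f,\sigma)$ is of one of two kinds:

- **(a)** $\Pi_f$ has no point in $(\sigma,\sigma+w/2)$.
- **(b)** $\sigma\ge w/2$, cache $b$ stores $f$ throughout $(\sigma-w/2,\sigma]$, and $\Pi_f$ has no point in $(\sigma-w/2,\sigma)$.

Distinct evictions give distinct pairs $(f,\sigma)$, because $t$ is the first eviction of $f$ from $b$ after $\sigma$. The expected number of all state changes up to time $T/q$ is $O(C)$. By the strong Markov property, the expected number of kind (a) is $O(Ce^{-rw/2})=o(C)$.

For kind (b), fix $f$ and let $\sigma$ be the time of its $n$-th state change. For $h\in\{0,1\}$, let $E_h$ be the event that $w/2\le\sigma\le T/q$, that $b$ stores $f$ throughout $(\sigma-w/2,\sigma]$, and that $\Pi_f$ has exactly $h$ points in $(\sigma-w/2,\sigma)$.

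Take a realization in $E_0$ and add one point of $\Pi_f$ anywhere in this interval. This moves $f$ forward in list $b$ and preserves the relative order of the other copies. By induction over the subsequent requests, $f$ stays at least as far forward as in the original realization. It was not evicted from $b$ up to and including time $\sigma$, so all evictions up to that time are unchanged. Thus $\sigma$ is unchanged, and the new realization lies in $E_1$.

We now use the Mecke formula [12, Thm. 4.1]. For a Poisson process $\omega$ with intensity measure $\nu$ and any measurable $F\ge0$, it states that

$$
\mathbb E\sum_{x\in\omega}F(\omega,x)=\int\mathbb E\,F(\omega\cup\{x\},x)\,\nu(dx).
$$

Let $F$ indicate that $E_1$ holds and that $x$ is the unique point of $\Pi_f$ in $(\sigma-w/2,\sigma)$. This gives

$$
\mathbb P(E_1)\ge\frac{rw}2\,\mathbb P(E_0).
$$

The sum of $\mathbb P(E_1)$ over $f$ and $n$ is at most the expected number of state changes. Hence the expected number of changes of kind (b) is $O(C/w)=o(C)$. ∎

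## Appendix B. Proof of Proposition V.1

We work under a stationary law. A copy that no user of its cell requests is never inserted or refreshed. Since every cache keeps inserting contents, such copies are almost surely absent. In particular, an $A_j$ content is in one of the states $\emptyset,\{0\},\{j\},\{0,j\}$.

By (5), $N=N_0$. Given $\delta$, put

$$
a=M+\tfrac32\delta,\qquad \eta=\frac{\delta}{2a},\qquad \ell=\frac CN\,N^\eta,
$$

and choose $0<\varepsilon<\delta\eta/(2\Gamma)$. Let $Y_j$ be the number of $A_j$ contents in state $\{0,j\}$, and let $\pi_j=\mathbb P(Y_j\ge\ell)$. Let $Cz_j$ be the expected number of $A_j$ contents in state $\{j\}$. Note that $\kappa_0$ does not depend on $m$.

**Step 1: duplicates rarely accumulate.** Consider leaf $j$, with $w=\lceil\eta L/(2\varepsilon)\rceil$. A content in state $\{0,j\}$ has marginal gain $\varepsilon$ at $j$. Apply Lemma IV.2 with $d=\varepsilon$ and $c=\eta/2$. On the event $Y_j(s)\ge\ell$, evictions of non-idle copies at $j$ are negligible.

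An idle $J_j$ copy has received no request in $(s,i]$. The expected number of $J_j$ contents with this property is at most

$$
mCN^{-\delta\eta/(2\varepsilon)}=o(C/N^\Gamma)=o(C/N_j).
$$

Together with Lemma IV.3, this shows that all evictions of $J_j$ copies on the event $Y_j(s)\ge\ell$ are negligible.

On the other hand, leaf $j$ always inserts $J_j$ contents at rate at least $\delta(m-1)Cq_j$. It therefore evicts $A_j$ copies at a stationary rate of at least $\big(\delta(m-1)\pi_j-o(1)\big)Cq_j$. This rate equals the rate at which it inserts $A_j$ copies, which is at most $(M+2)Cq_j$. Hence

$$
\pi_j\le\frac{M+2}{\delta(m-1)}+o(1). \tag{6}
$$

**Step 2: the hub rarely evicts a duplicate.** Now take $w=\lceil L/a\rceil$. The hub always holds at least $\delta C$ contents outside $A_1$, each with marginal gain at most $M+\delta<a$. By Lemma IV.2 with threshold $\delta C$, its evictions of non-idle copies are negligible.

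If the hub's copy of an $A_j$ content $f$ is idle, then $u_0$ has not requested $f$ in $(s,i]$. This event is independent of the history up to $s$, and has probability at most $e^{-\delta w}\le N^{-2\eta}$.

Consider the hub's evictions of idle $A_j$ copies whose content was stored at $j$ at some time between $s$ and the eviction. There are three cases.

1. *The content was at $j$ at time $s$, and $Y_j(s)\ge\ell$.* By (2), the expected number per slot is at most $\kappa_0\pi_jCq_0$.

2. *The content was at $j$ at time $s$, and $Y_j(s)<\ell$.* The expected number of candidates at time $i$ is at most $\ell N^{-2\eta}=o(C/N)$. These evictions are negligible by Lemma IV.3.

3. *The content $f$ was not at $j$ at time $s$.* Three independent events must occur: a $j$-trigger for $f$ in $(s,i+1]$, no request for $f$ by $u_0$ in $(s,i]$, and a $0$-trigger for another content in slot $i$. Since $q_jN\le1$, the expected number per slot is at most

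$$
C\cdot O(q_jL)\cdot N^{-2\eta}\cdot O(q_0N)=o(Cq_0).
$$

These evictions therefore have total rate at most

$$
\big(\kappa_0\pi_j+o(1)\big)\,Cq_0. \tag{7}
$$

In particular, (7) bounds the rate at which the hub evicts contents in state $\{0,j\}$.

For $j=1$, it bounds the rate of all the hub's evictions of class $A_1$. Indeed, any idle copy not yet counted has been in state $\{0\}$ since time $s$, so neither $u_0$ nor $v_1$ requested it in $(s,i]$. The expected number of such contents is at most $CN^{-(M+2\delta)/a}=o(C/N)$, and Lemma IV.3 applies.

**Step 3: flow balance.** The hub inserts $A_1$ contents at rate at least $\delta z_1Cq_0$, and it evicts them as often as it inserts them. By (7),

$$
\delta z_1\le\kappa_0\pi_1+o(1). \tag{8}
$$

Now let $j\ge2$. Contents enter state $\{0,j\}$ at rate at least $(M-1)z_jCq_0$. They leave it through an eviction at the hub, at a rate bounded by (7), or through an eviction at leaf $j$. The leaf evicts $A_j$ copies as often as it inserts them, which is at rate at most $(1+\varepsilon)(1-z_j)Cq_j$. Since $q_j\le q_0$,

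$$
(M-1)z_j\le(1+\varepsilon)(1-z_j)+\kappa_0\pi_j+o(1),
$$

and hence

$$
Mz_j\le1+\varepsilon+\kappa_0\pi_j+o(1). \tag{9}
$$

**Step 4: the gain.** Credit each hub copy with the gain it would earn alone, and each leaf copy with its marginal gain. These credits sum to the total gain. A hub copy receives at most $M+2\delta$. A copy at leaf $j$ receives at most $\delta$, unless it is an $A_j$ content in state $\{j\}$. Thus

$$
\bar G_C\le M+(B+1)\delta+(M+2\delta)z_1+(1+\delta)\sum_{j\ge2}z_j .
$$

Choose $\delta$ small, then $\varepsilon$ as above, and then $m$ large. By (6), (8) and (9), $\limsup\bar G_C$ is at most $M+(B-2)/M$ plus an arbitrarily small error.

Storing $H$ at the hub and $A_j$ at leaf $j$ shows that $G^*\ge(2-\delta)M+B-2$. Finally, $M^2=4M+B-2$, so

$$
\frac{2M+B-2}{M+(B-2)/M}=\frac{M(M-2)}{2(M-2)}=\frac M2=\underline\rho_B .
$$

This proves the proposition. ∎
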